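\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,parskip}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\bm e}
\newcommand{\bi}{\bm i}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dtop}{\overset{\mathrm p}{\leadsto}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmax}{argmax}

\title[Maximum Score and Within-Cluster Dimension]{Maximum Score and the
Within-Cluster Dimension\\ of the Covariates}
\author{Claude}
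\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under multiway dependence, maximum score is known to be root-\(n\) normal when
the covariates have a smooth density given each cluster shock. This condition
fails as soon as one regressor is an attribute of a single agent. We ask how
much the covariates must vary within a cluster, and find that the threshold is
dimension one. Root-\(n\) normality and bootstrap validity hold at almost every
well-identified parameter value if the reciprocal of the angle between two
covariate vectors of the same cluster has a finite mean. This follows from an
exact criterion which, with an intercept and positive within-cluster
dependence, is also necessary for root-\(n\) consistency. If the covariates of
a cluster fill a set of dimension \(s<1\), the minimax rate is
\(n^{1/(3-s)}\), and maximum score attains it. Networks with one continuous
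attribute per agent lie on the threshold. There the estimator is normal at the
rate \((n/\log n)^{1/2}\), with a variance determined by finitely many
tangency points of the decision boundary.
\end{abstract}

\maketitle

\section{Introduction}

Maximum score \citep{manski} fits a binary response model by maximising the
number of correct predictions, and asks only that the error have conditional
median zero. With \(n\) independent observations the price is the rate
\(n^{1/3}\) \citep{kp}, and no regular estimator reaches \(n^{1/2}\)
\citep{chamberlain}. \citet{cr} discovered that the price can disappear when
the data are clustered in \(K\ge2\) dimensions, as the links of a bipartite
network are. Averaging over the cells of one cluster smooths the criterion, and
the estimator becomes normal at the rate \(n^{1/2}\), where \(n\) is now the
smallest number of clusters. Their Proposition~1(a) assumes that the covariate
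vector has a continuously differentiable Lebesgue density given the shock of
any one cluster.

The usual covariates of a network model have no such density. They are
functions of the attributes of the two agents, such as their incomes and the
distance between them \citep{graham}. Once one agent is fixed, some regressors
are constant and the others move on a curve or a surface. This paper asks how
much variation within a cluster the smoothing needs, and what happens when
there is less.

At almost every well-identified parameter value, the answer depends on two
cells of the same cluster. If the probability that both lie within \(r\) of the
decision boundary is \(O(r^2)\), the estimator is root-\(n\) normal and the
pigeonhole bootstrap is valid. With an intercept and positively correlated
outcomes, the same condition is necessary for root-\(n\) consistency
(Theorem~\ref{thm:criterion}). It holds almost everywhere if
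\begin{equation}\label{eq:energy}
  \E[1/\rho_k]<\infty,\qquad k=1,\dots,K,
\end{equation}
where \(\rho_k\) is the sine of the angle between two covariate vectors that
share a cluster in dimension \(k\) (Theorem~\ref{thm:energy}). Condition
\eqref{eq:energy} involves no latent variable, density or derivative. Two
continuous attributes per agent suffice for it, however many regressors there
are.

Condition \eqref{eq:energy} says, roughly, that the covariates of a cluster
fill a set of dimension greater than one. Below this threshold the median
restriction has a cost again. In a balanced array with within-cluster dimension
\(s<1\), maximum score converges at the rate \(n^{1/(3-s)}\), and no estimator
does better, even in a heteroskedastic probit model
(Theorem~\ref{thm:rates} and Corollary~\ref{cor:minimax}). The limit can be the
maximiser of a fractional Brownian motion with parabolic drift
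(Proposition~\ref{prp:fbm}). The simplest network model, with one continuous
attribute per agent, has \(s=1\). There the cluster-level score has infinite
variance whenever the decision boundary is tangent to a row or a column inside
the support of the attributes. The estimator is then normal at the rate
\((n/\log n)^{1/2}\), and the same bootstrap remains valid
(Theorem~\ref{thm:log}). In the quadratic homophily model this happens on an
open set of parameter values.

The expectation in \eqref{eq:energy} is a Riesz energy, and the threshold is
that of the projection theorem of \citet{marstrand}. The proof of
Theorem~\ref{thm:energy} adapts the argument of \citet{kaufman}, in the form
given by \citet[Chapter~9]{mattila}, that a measure of finite energy has
square-integrable projections in almost every direction. We then obtain
differentiability from Stepanov's theorem instead of assuming it, as
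\citet{lecam} did for square roots of densities. What is new is that these
tools determine the behaviour of maximum score, together with the converse, the
minimax rates and the limit at the threshold.

Limit theory for multiway arrays is due to \citet{ddg}, \citet{menzel} and
\citet{cks}, among others. Smoothing by projection also underlies the analysis
by \citet{sherman} of the rank estimator of \citet{han}, in which the
projection is assumed twice differentiable. For independent data, \citet{mbr}
give minimax bounds for Manski's model, while \citet{horowitz} and \citet{llsw}
obtain faster rates by changing the criterion under further assumptions.
Fractional Brownian limits appear in cusp estimation \citep{rao}, and slow rates
caused by scores of infinite variance in \citet{kt}. The two-scale asymptotics
of \citet{cr} concern cluster-level scores that are small. Ours concern the
opposite case, in which they are too rough to be square integrable.

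\subsection*{Notation}
A prime denotes transposition, \(\|\cdot\|\) the Euclidean norm and
\(\|\cdot\|_2\) the \(L_2\) norm of a random variable. The coordinate vectors of
\(\R^d\) are \(\iota_1,\dots,\iota_d\) and those of \(\R^K\) are
\(\e_1,\dots,\e_K\). We write \(\odot\) for the coordinate-wise product and
\(|E|\) for the Lebesgue measure of \(E\), and set \(\sgn(0)=1\). The relation
\(a\lesssim b\) means \(a\le Cb\) for a constant \(C\). Weak convergence is
\(\leadsto\), and \(\dtop\) is weak convergence in probability conditionally on
the data. A class of functions is VC-type with envelope \(F\) if its
\(L_2(Q)\) covering numbers at radius \(\varepsilon\|F\|_{Q,2}\) are bounded by
a polynomial in \(1/\varepsilon\), uniformly in finitely discrete \(Q\). All our
classes are jointly Borel in a Euclidean index, so suprema over them are
measurable on the completed probability space.

\section{Maximum Score without Conditional Densities}\label{sec:general}

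\subsection{Sampling, the estimator and the bootstrap}
Cells are indexed by \(\bi\in\prod_{k=1}^K\{1,\dots,N_k\}\), where \(K\ge2\) is
fixed, \(N_k=N_{n,k}\) and \(\min_kN_k=n\to\infty\). Dividing the covariates and
the error by the length of the covariate vector changes neither the outcome nor
the estimator. We therefore take \(X=(S,T')'\) to have unit length, with
\(T\in\R^d\). The coefficient of \(S\) is normalised to one:
\[
  I_\theta:=X'\beta(\theta)=S+T'\theta,\qquad\beta(\theta):=(1,\theta')',
  \qquad\theta\in\Theta:=[-R,R]^d .
\]

\begin{assumption}\label{asm:array}
The array \(\{(X_{\bi},\epsilon_{\bi})\}\) is separately exchangeable and
dissociated, so that \citep{kallenberg} we may write
\((X_{\bi},\epsilon_{\bi})=\tau(U_{\bi\odot\e}:\e\in\{0,1\}^K\setminus\{0\})\)
for a Borel map \(\tau\) and i.i.d.\ uniform shocks \(U\). We observe
\(W_{\bi}=(Y_{\bi},X_{\bi})\), where
\(Y_{\bi}=\sgn\{X_{\bi}'\beta(\theta_0)-\epsilon_{\bi}\}\).
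\end{assumption}

\begin{assumption}\label{asm:error}
The function \(F(t\mid x):=\Pr(\epsilon\le t\mid X=x)\) satisfies
\(|F(t\mid x)-1/2|\le\bar f(x)|t|\) for all \(t\), with \(\E\bar f(X)<\infty\),
and has a derivative \(f(x)>0\) at \(t=0\).
\end{assumption}

Assumption~\ref{asm:error} asks for no continuity in \(x\). In the original
units, it holds if the covariates are integrable and the error has conditional
median zero and a bounded conditional density that is continuous and positive
at zero.

Let \(m_\theta(W):=Y\ind\{I_\theta\ge0\}\) and \(M_0(\theta):=\E m_\theta(W)\).
The maximum score estimator \(\hat\theta_n\) is a measurable maximiser of
\(\sum_{\bi}m_\theta(W_{\bi})\) over \(\Theta\). The pigeonhole bootstrap
estimator \(\hat\theta_n^*\) \citep{oe} is a measurable maximiser of
\(\sum_{\bi}\xi_{\bi}m_\theta(W_{\bi})\), where
\(\xi_{\bi}=\prod_k\xi_{k,i_k}\). The \(\xi_{k,i}\) are i.i.d., bounded,
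non-negative and independent of the shocks, with mean and variance one.

In statements about almost every \(\theta_0\), the law of
\(\{(X_{\bi},\epsilon_{\bi})\}\) is held fixed while \(\theta_0\) varies, and
the exceptional Lebesgue-null set may depend on that law. For integrable
\(w\ge0\), put
\[
  Q_w(\theta,v):=\E\bigl[w(X)|I_\theta|\ind\{\sgn I_\theta\ne\sgn I_{\theta+v}\}\bigr],
  \qquad
  \Theta_+:=\Bigl\{\theta\in\operatorname{int}\Theta:
  \liminf_{v\to0}\frac{Q_1(\theta,v)}{\|v\|^2}>0\Bigr\}.
\]
We call the points of \(\Theta_+\) well identified. This rank condition depends
only on the marginal law of \(X\). It holds at \(\theta\) if \(X\) has a density
on the sphere that is bounded away from zero near some point of
\(\{I_\theta=0\}\). It also holds if \(X\) is a continuously differentiable
function of attributes whose density is bounded away from zero near \(d\)
regular zeros of \(I_\theta\) at which the values of \(T\) span \(\R^d\).

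\begin{lemma}[Curvature]\label{lem:curvature}
Under Assumptions~\ref{asm:array} and~\ref{asm:error}, for almost every
\(\theta_0\in\Theta_+\) there are a positive definite \(\Gamma_0\) and a
\(\kappa>0\) such that
\begin{equation}\label{eq:curvature}
\begin{gathered}
  M_0(\theta_0)-M_0(\theta_0+v)=\tfrac12v'\Gamma_0v+o(\|v\|^2)\quad\text{as }v\to0,\\
  M_0(\theta_0)-M_0(\theta)\ge\kappa\|\theta-\theta_0\|^2\quad\text{for all }\theta\in\Theta.
\end{gathered}
\end{equation}
\end{lemma}

\subsection{Asymptotic normality and bootstrap validity}
A superscript \((k)\) marks the variables of a second cell that shares its
\(k\)th index, and no other, with the generic cell. Let
\(P_k\varphi:=\E[\varphi\mid U_{\e_k}]\). The two cells are i.i.d.\ given
\(U_{\e_k}\), so
\[
  V_k(\theta,r):=\Pr\bigl(|I_\theta|\le r,\ |I_\theta^{(k)}|\le r\bigr)
  =\bigl\|P_k\ind\{|I_\theta|\le r\}\bigr\|_2^2 .
\]
The condition that governs the rate is
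\begin{equation}\label{eq:pair}
  V_k(\theta_0,r)=O(r^2)\quad\text{as }r\downarrow0,\qquad k=1,\dots,K.
\end{equation}

\begin{theorem}[Criterion for the parametric rate]\label{thm:criterion}
Suppose Assumptions~\ref{asm:array} and~\ref{asm:error} hold and
\(n/N_k\to\lambda_k\) for each \(k\). For almost every \(\theta_0\in\Theta_+\)
the following are true.
\begin{enumerate}[(a)]
\item If \eqref{eq:pair} holds, then
\[
  n^{1/2}(\hat\theta_n-\theta_0)\leadsto N(0,\Gamma_0^{-1}\Sigma\Gamma_0^{-1}),
  \qquad
  n^{1/2}(\hat\theta_n^*-\hat\theta_n)\dtop N(0,\Gamma_0^{-1}\Sigma\Gamma_0^{-1}).
\]
Here \(\Sigma=\sum_k\lambda_k\Sigma_k\) and, with
\(g_v:=m_{\theta_0+v}-m_{\theta_0}\),
\(v'\Sigma_kv=\lim_{r\downarrow0}r^{-2}\E[g_{rv}(W)g_{rv}(W^{(k)})]\).
\item Suppose that every \(\lambda_k\) is positive and that, for some \(c>0\)
and every \(k\), almost surely \(T_1\ge c\) and
\begin{equation}\label{eq:positive}
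  \E[YY^{(k)}\mid X,X^{(k)}]\ge c\quad\text{on}\quad
  \{|I_{\theta_0}|\vee|I_{\theta_0}^{(k)}|\le c\}.
\end{equation}
If \eqref{eq:pair} fails, then \(n^{1/2}(\hat\theta_n-\theta_0)\) is not
\(O_P(1)\).
\end{enumerate}
\end{theorem}

The bound \(T_1\ge c\) holds if \(T_1\) comes from an intercept and the original
regressors are bounded. Condition \eqref{eq:positive} then holds if the
original errors \(\tilde\epsilon\) are independent of the covariates and
\(\E[\sgn\tilde\epsilon\,\sgn\tilde\epsilon^{(k)}]>0\). In such models, at almost
every \(\theta_0\in\Theta_+\), maximum score is root-\(n\) normal whenever it is
root-\(n\) consistent.

The conditional densities assumed by \citet{cr} imply \eqref{eq:pair} at every
\(\theta_0\). The next result shows that much less is needed. Let
\(\rho_k:=\{1-(X'X^{(k)})^2\}^{1/2}\).

\begin{theorem}[Finite energy]\label{thm:energy}
Under Assumption~\ref{asm:array} and \eqref{eq:energy}, condition
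\eqref{eq:pair} holds for almost every \(\theta_0\in\Theta\). Hence, under
Assumption~\ref{asm:error} and \(n/N_k\to\lambda_k\), the conclusions of
Theorem~\ref{thm:criterion}(a) hold for almost every \(\theta_0\in\Theta_+\).
\end{theorem}

\begin{example}[Two attributes per agent]\label{ex:two}
Let \(K=2\), and let the original covariates be bounded and include an
intercept. Then \(\rho_k\) is bounded above and below by multiples of the
distance between the two original covariate vectors. Suppose they include
attributes \(A_{i_1}\in\R^2\) of the row agent and \(B_{i_2}\in\R^2\) of the
column agent, with bounded densities. Then \(\rho_1\gtrsim\|B_1-B_2\|\) and
\(\rho_2\gtrsim\|A_1-A_2\|\). As \(1/\|z\|\) is locally integrable in the plane,
\eqref{eq:energy} holds. The remaining regressors are unrestricted, and may be
distances, products or dummies. \(\lozenge\)
\end{example}

\subsection{Rates of convergence and minimax optimality}
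We now drop \eqref{eq:energy}. Define the truncated energy
\(J_k(r):=\E[1/(r\vee\rho_k)]\), and let \(\delta_n>0\) be the unique solution
of
\begin{equation}\label{eq:delta}
  \delta_n^2=\sum_{k=1}^KJ_k(\delta_n)/N_k .
\end{equation}
As \(1\le J_k(r)\le1/r\) for \(r\le1\), we have
\(n^{-1/2}\le\delta_n\le(K/n)^{1/3}\) for \(n\ge K\).

Fix the law of the covariate array and a constant \(c_1\in(0,1/3]\). Let
\(\mathcal P\) be the set of laws of \(\{(X_{\bi},\epsilon_{\bi})\}\) with this
covariate law that satisfy Assumptions~\ref{asm:array} and~\ref{asm:error} and
\(|2F(t\mid x)-1|\ge c_1|t|\) for \(|t|\le c_1\). For any estimator
\(\check\theta_n\), put
\[
  \mathcal R(\check\theta_n,\theta,r):=\sup_{P\in\mathcal P}
  {\Pr}_{P,\theta}(\|\check\theta_n-\theta\|\ge r),\qquad
  h_k(\theta,r):=\Pr\bigl(P_k\ind\{|I_\theta|\le r\}>0\bigr).
\]
Thus \(h_k\) is the proportion of clusters that come within \(r\) of the
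boundary. Integrals of \(\mathcal R\) are upper integrals.

\begin{theorem}[Upper and lower bounds]\label{thm:rates}
For every law of the covariate array:
\begin{enumerate}[(a)]
\item \(\displaystyle\lim_{t\to\infty}\sup_{n\ge K}\int_{\Theta_+}
\mathcal R(\hat\theta_n,\theta,t\delta_n)\dd\theta=0\);
\item for every estimator \(\check\theta_n\), every \(k\) and all
\(\theta,\theta+2r\iota_1\in\Theta\) with \(r>0\),
\[
  \mathcal R(\check\theta_n,\theta,r)+\mathcal R(\check\theta_n,\theta+2r\iota_1,r)
  \ge1-r\{N_kh_k(\theta,4r)\}^{1/2}.
\]
This remains true if \(\mathcal P\) is restricted to laws under which
\(\epsilon\) given \(X\) is centred normal with a standard deviation in
\([1/2,3/2]\).
\end{enumerate}
\end{theorem}

The two bounds meet when the covariates have a dimension. We say that they have
\emph{within-cluster dimension} \(s_k\) along index \(k\) if, for some \(C\) and
all \(r\in(0,1]\), \(\Pr(\rho_k\le r)\le Cr^{s_k}\) and the support of the law
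of \(X\) given \(U_{\e_k}\) is almost surely covered by \(Cr^{-s_k}\) balls of
radius \(r\).

\begin{corollary}[Minimax rate]\label{cor:minimax}
Suppose the covariates have within-cluster dimensions \(s_k\ne1\), and let
\[
  r_n:=\max_kN_k^{-1/\{3-(s_k\wedge1)\}}.
\]
Then Theorem~\ref{thm:rates}(a) holds with \(r_n\) in place of \(\delta_n\).
Conversely, for every measurable \(E\subseteq\Theta\),
\[
  \liminf_{t\downarrow0}\liminf_{n\to\infty}\inf_{\check\theta_n}
  \int_E\mathcal R(\check\theta_n,\theta,tr_n)\dd\theta\ge|E|/2 .
\]
\end{corollary}

If the covariates take a bounded number of values within each row, then
\(s_1=0\), and no number of columns improves on the rate \(N_1^{1/3}\). Every
intermediate exponent also occurs. Let \(d\ge2\), and take an intercept and the
regressors \(A_{i_1}+B_{i_2}\in\R^d\), where \(A\) has a smooth, compactly
supported density and \(B\) has the natural law on a self-similar Cantor set of
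dimension \(s\in(0,1)\). Then \(s_1=s\) and \(s_2=d\), although the regressors
have a smooth marginal density. Note that the index that determines \(r_n\) need
not be the one with the fewest clusters.

\begin{remark}[The exceptional set]
The null set in Theorem~\ref{thm:energy} cannot be removed, and it may contain
hypotheses of interest. In Example~\ref{ex:two}, take the regressors to be an
intercept, \(A\) and \(B\), and normalise the coefficient of a coordinate of
\(A\). If the coefficients of \(B\) vanish, the index is constant along rows.
Then \(h_1(\theta_0,r)\lesssim r\), and Theorem~\ref{thm:rates}(b) gives a local
lower bound of order \(N_1^{-1/3}\). We claim no uniformity in \(\theta_0\).
\(\lozenge\)
\end{remark}

Proofs for this section are in Appendix~\ref{app:general}.

\section{Asymptotic Distribution with One Attribute per Agent}\label{sec:network}

For a balanced array with \(\min_ks_k=1\), Theorem~\ref{thm:rates}(a) gives an
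error of order \((\log n/n)^{1/2}\). This section shows that the logarithm is
present, and finds the limit law at the threshold and, in a simple design,
below it. We return to the original units.

\begin{assumption}\label{asm:network}
\(K=2\) and \(N_1\sim N_2\sim n\). The covariates are \(x(A_{i_1},B_{i_2})\),
where \(x:\R^2\to\R^{d+1}\setminus\{0\}\) is twice continuously differentiable
and \(\{A_i\}\), \(\{B_j\}\) are independent i.i.d.\ sequences of bounded real
variables. The errors \(\{\tilde\epsilon_{\bi}\}\) form a separately
exchangeable and dissociated array independent of the attributes. They have
median zero and a bounded density \(\tilde f\) that is continuous and positive
at zero. Finally,
\(Y_{\bi}=\sgn\{x(A_{i_1},B_{i_2})'\beta(\theta_0)-\tilde\epsilon_{\bi}\}\).
\end{assumption}

This implies Assumptions~\ref{asm:array} and~\ref{asm:error}. Put
\(\gamma_k:=\E[\sgn\tilde\epsilon\,\sgn\tilde\epsilon^{(k)}]\ge0\),
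\(L_\theta(a,b):=x(a,b)'\beta(\theta)\) and \(L:=L_{\theta_0}\), and let
\(t(a,b)\) collect the last \(d\) coordinates of \(x(a,b)\).

Suppose that \(A\) and \(B\) have continuous densities \(f_A\) and \(f_B\) on
\(\R\), and fix a compact rectangle \(\mathcal D\) whose interior contains the
support of \((A,B)\). A \emph{row tangency} is a point
\(p=(a_p,b_p)\in\mathcal D\) at which \(L=\partial_bL=0\), so that the row
\(\{a=a_p\}\) touches the decision boundary. Write \(p\simeq q\) if \(a_p=a_q\)
and \(\partial_aL\,\partial_b^2L\) has the same sign at \(p\) and \(q\). Summing
over ordered pairs of row tangencies, including those with \(p=q\), define
\[
  \Sigma_1^\circ:=\gamma_1\sum_{p\simeq q}u_pu_q',\qquad
  u_p:=\frac{f_A(a_p)^{1/2}f_B(b_p)}{|\partial_aL(p)\,\partial_b^2L(p)|^{1/2}}\;t(p).
\]
Define \(\Sigma_2^\circ\) by exchanging the roles of rows and columns.

\begin{theorem}[The threshold case]\label{thm:log}
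Suppose Assumption~\ref{asm:network} holds, \(A\) and \(B\) have continuous
densities, and neither \(\partial_ax\) nor \(\partial_bx\) is anywhere a multiple
of \(x\). For almost every \(\theta_0\in\Theta_+\), the tangencies are finitely
many, the denominators above are non-zero, and
\[
  \Bigl(\frac n{\log n}\Bigr)^{1/2}(\hat\theta_n-\theta_0)\leadsto N(0,V^\circ),
  \qquad
  \Bigl(\frac n{\log n}\Bigr)^{1/2}(\hat\theta_n^*-\hat\theta_n)\dtop N(0,V^\circ),
\]
where \(V^\circ=\Gamma_0^{-1}(\Sigma_1^\circ+\Sigma_2^\circ)\Gamma_0^{-1}\).
\end{theorem}

With an intercept, the condition on \(x\) says only that its partial derivatives
do not vanish. If there is no tangency, \eqref{eq:pair} holds and
Theorem~\ref{thm:criterion}(a) applies. Bootstrap intervals do not involve the
rate, so they are valid in both cases for every linear combination with a
positive limit variance.

\begin{example}[Quadratic homophily]
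Let \(L_\theta(a,b)=-(a-b)^2+\theta_1+\theta_2a+\theta_3b\) with
\(\theta_2+\theta_3\ne0\). The boundary is a parabola with a single row
tangency,
\[
  a_p=-\frac{\theta_1+\theta_3^2/4}{\theta_2+\theta_3},\qquad b_p=a_p+\theta_3/2,
  \qquad
  \Sigma_1^\circ=\frac{\gamma_1f_A(a_p)f_B(b_p)^2}{2|\theta_2+\theta_3|}\;t(p)t(p)',
\]
where \(t(p)=(1,a_p,b_p)'\). The interior parameter values with
\(f_A(a_p)f_B(b_p)>0\) form an open set. It lies in \(\Theta_+\), because three
points of a parabola are not collinear. If \(\gamma_1>0\), maximum score fails
to be root-\(n\) consistent almost everywhere on this set, however smooth the
densities are. With attributes in \(\R^2\), the same model is covered by
Example~\ref{ex:two}. \(\lozenge\)
\end{example}

Below the threshold the limit need not be normal. Let \(\mathbb B_H\) be
two-sided fractional Brownian motion, so that \(\mathbb B_H(0)=0\) and
\(\E\{\mathbb B_H(v)-\mathbb B_H(w)\}^2=|v-w|^{2H}\).

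\begin{proposition}[Fractional limits]\label{prp:fbm}
Suppose Assumption~\ref{asm:network} holds with \(d=1\), \(x(a,b)=(a+b,1)'\) and
\(\gamma_1>0\). Let \(A\) be uniform on \([-R-1,R+1]\), with density \(a_0\).
Let \(B\in[0,1]\) satisfy \(\Pr(|B_1-B_2|\le r)\sim b_0r^s\) as \(r\downarrow0\),
where \(s\in[0,1)\) and \(b_0>0\). Then, for every \(\theta_0\in(-R,R)\),
\[
  n^{1/(3-s)}(\hat\theta_n-\theta_0)\leadsto\argmax_{v\in\R}
  \Bigl\{\Bigl(\frac{\gamma_1a_0b_0}{1+s}\Bigr)^{1/2}\mathbb B_{(1+s)/2}(v)
  -a_0\tilde f(0)v^2\Bigr\}.
\]
\end{proposition}

The condition on \(B\) holds with \(s=0\) if \(B\) has an atom, and the limit is
then a multiple of Chernoff's variable. It holds with \(s\in(0,1)\) if \(B\) has
the \(\mathrm{Beta}(s/2,1)\) law. So the mere existence of a conditional density
of the index does not give the parametric rate.

Proofs for this section are in Appendix~\ref{app:network}. We leave two
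questions open at the threshold: the rate in directions in which \(V^\circ\)
vanishes, and the minimax rate, which Theorem~\ref{thm:rates} determines only up
to the factor \((\log n)^{1/2}\).

\appendix

\section{Proofs for Section~\ref{sec:general}}\label{app:general}

\subsection{A maximal inequality and a linearisation lemma}
Recall that \(g_v=m_{\theta_0+v}-m_{\theta_0}\), and let
\(\Psi_r:=\ind\{|I_{\theta_0}|\le r\}\). As \(\|T\|\le1\), we have
\(|g_v|\le\Psi_r\) for \(\|v\|\le r\). To treat both estimators at once, let the
\(\xi_{k,i}\) be either the bootstrap weights or identically one, and adjoin
\(\xi_{k,i}\) to the shock \(U_{i\e_k}\).

For \(\e\in\{0,1\}^K\), let \(|\e|\) be the number of its non-zero entries and
\(P_{\e}\) the conditional expectation given \((U_{\e'}:0\ne\e'\le\e)\), with
\(P_0=\E\). Put \(\pi_{\e}:=\sum_{\e'\le\e}(-1)^{|\e-\e'|}P_{\e'}\). Let
\(H_{n,\e}[\varphi]\) be the average of \(\pi_{\e}\varphi\) over its
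\(N_{\e}:=\prod_{k:\e_k\le\e}N_k\) distinct copies in the sample. By the
Hoeffding decomposition, the sample mean of \(\varphi\) is
\(\E\varphi+\sum_{\e\ne0}H_{n,\e}[\varphi]\).

The next lemma is of a known type \citep[cf.][]{ck,cc}. We prove it because we
need the projected envelope on the right-hand side.

\begin{lemma}\label{lem:maximal}
For each \(\e\ne0\), the class \(\{P_{\e}[\xi g_v]:\|v\|\le r\}\) is VC-type with
envelope \(P_{\e}[\xi\Psi_r]\), and
\[
  \E\sup_{\|v\|\le r}|H_{n,\e}[\xi g_v]|\lesssim N_{\e}^{-1/2}\|P_{\e}\Psi_r\|_2 .
\]
The constants depend only on \(d\), \(K\) and the bound on the weights. The
right-hand side is \(\{V_k(\theta_0,r)/N_k\}^{1/2}\) if \(\e=\e_k\), and at most
\((\E\Psi_r)^{1/2}/n\) if \(|\e|\ge2\).
\end{lemma}

\begin{proof}
Half-spaces form a VC class, so \(\{\xi g_v:\|v\|\le r\}\) is VC-subgraph, with
envelope \(F:=\xi\Psi_r\). For every finite measure \(\tilde Q\), its
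\(L_1(\tilde Q)\) covering numbers at radius \(\varepsilon\int F\dd\tilde Q\) are
therefore bounded by a fixed polynomial in \(1/\varepsilon\)
\citep[Lemma~2.6.18 and Theorem~2.6.7]{vw}. Given \(Q\), define
\(\tilde Q(E):=\int P_{\e}F\,P_{\e}\ind_E\dd Q\). Then
\(\int F\dd\tilde Q=\|P_{\e}F\|_{Q,2}^2\) and, for members
\(\varphi_1,\varphi_2\) of the class,
\[
  \|P_{\e}\varphi_1-P_{\e}\varphi_2\|_{Q,2}^2
  \le2\int P_{\e}F\,P_{\e}|\varphi_1-\varphi_2|\dd Q
  =2\int|\varphi_1-\varphi_2|\dd\tilde Q .
\]
This proves the first claim, also for \(\e=0\). Hence \(\{\pi_{\e}[\xi g_v]\}\)
is VC-type with envelope \(F_{\e}:=\sum_{\e'\le\e}P_{\e'}F\), and
\(\|F_{\e}\|_2\lesssim\|P_{\e}\Psi_r\|_2\) by Jensen's inequality.

For \(\e_k\le\e\), the slices of \(N_{\e}H_{n,\e}\) along index \(k\) are
independent and centred given the shocks that do not involve that index. We may
thus symmetrise one index at a time \citep[Lemma~B.1]{cks}. Given the shocks,
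the result is a Rademacher chaos of order \(|\e|\) that vanishes at \(v=0\). The
\(L_p\) norms of its increments are at most \(C_p\) times the Euclidean norms of
their coefficients \citep[Section~3.2]{dg}. Take \(p\) larger than the degree of
the covering polynomial. Chaining in \(L_p\) \citep[Corollary~2.2.5]{vw} then
bounds the conditional expectation of the supremum by a multiple of
\((\sum F_{\e}^2)^{1/2}\), where the sum runs over the \(N_{\e}\) copies. Taking
expectations completes the proof.
\end{proof}

Suppose the second line of \eqref{eq:curvature} holds. If
\(2^{j-1}r\le\|\hat\theta_n-\theta_0\|<2^jr\), the centred criterion has an
increment of at least \(\kappa4^{j-1}r^2\) within distance \(2^jr\) of
\(\theta_0\). Markov's inequality and Lemma~\ref{lem:maximal} give
\begin{equation}\label{eq:peeling}
\begin{gathered}
  \Pr(\|\hat\theta_n-\theta_0\|\ge r)\lesssim\kappa^{-1}\phi_n(\theta_0,r),\\
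  \phi_n(\theta,r):=\sum_{j\ge1}(2^jr)^{-2}
  \Bigl[\sum_k\{V_k(\theta,2^jr)/N_k\}^{1/2}+n^{-1}\Bigr],
\end{gathered}
\end{equation}
and the same bound holds for \(\hat\theta_n^*\).

\begin{lemma}\label{lem:linear}
Let \(\ell_n\equiv1\) or \(\ell_n=\log n\), and put
\(\varepsilon_n:=(\ell_n/n)^{1/2}\). Suppose \eqref{eq:curvature} holds at an
interior \(\theta_0\), \(n/N_k\to\lambda_k\), and for each \(k\) there are
centred vectors \(\Delta_{n,k}=\Delta_{n,k}(U_{\e_k})\) such that:
\begin{enumerate}[(i)]
\item \(V_k(\theta_0,r)\lesssim\ell_nr^2\) for \(r\ge\varepsilon_n\);
\item \(\bigl\|\sup_{\|v\|\le C\varepsilon_n}|P_kg_v-v'\Delta_{n,k}|\bigr\|_2
=o(\ell_n^{1/2}\varepsilon_n)\) for every \(C\);
\item \(\ell_n^{-1}\E[\Delta_{n,k}\Delta_{n,k}']\to\Sigma_k\), and
\(\ell_n^{-1}\E[\|\Delta_{n,k}\|^2\ind\{\|\Delta_{n,k}\|^2>\eta n\ell_n\}]\to0\)
for every \(\eta>0\).
\end{enumerate}
Then, with \(\Sigma=\sum_k\lambda_k\Sigma_k\),
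\(\varepsilon_n^{-1}(\hat\theta_n-\theta_0)\leadsto
N(0,\Gamma_0^{-1}\Sigma\Gamma_0^{-1})\) and
\(\varepsilon_n^{-1}(\hat\theta^*_n-\hat\theta_n)\dtop
N(0,\Gamma_0^{-1}\Sigma\Gamma_0^{-1})\).
\end{lemma}

\begin{proof}
Let \(\hat v\) be \(\hat\theta_n-\theta_0\) or \(\hat\theta^*_n-\theta_0\),
according to the weights. By (i),
\(\phi_n(\theta_0,t\varepsilon_n)\lesssim1/t\) for \(t\ge1\), so
\(\hat v=O_P(\varepsilon_n)\). By (iii),
\[
  \psi_n:=\sum_kN_k^{-1}\sum_{i\le N_k}\xi_{k,i}\Delta_{n,k}(U_{i\e_k})
  =O_P(\varepsilon_n).
\]
Fix \(C\ge1\) and consider \(\|v\|\le C\varepsilon_n\). As
\(\E\Psi_{C\varepsilon_n}\le V_1(\theta_0,C\varepsilon_n)^{1/2}\to0\), the terms
with \(|\e|\ge2\) are uniformly \(o_P(1/n)\) by Lemma~\ref{lem:maximal}.

The class \(\{\xi_{k,1}(P_kg_v-v'\Delta_{n,k})\}\) is VC-type, uniformly in
\(n\), with envelope
\(F:=\xi_{k,1}(P_k\Psi_{C\varepsilon_n}+C\varepsilon_n\|\Delta_{n,k}\|)\), and
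\(\|F\|_2\lesssim\ell_n^{1/2}\varepsilon_n\). By (ii), its smallest envelope
\(G\) has \(\|G\|_2=o(\ell_n^{1/2}\varepsilon_n)\). Let \(\|\cdot\|_N\) be the
empirical \(L_2\) norm over the \(N_k\) clusters. Symmetrisation, Dudley's
entropy bound and \(\log z\le z\) bound the expected supremum of the centred
average over this class by a multiple of
\[
  N_k^{-1/2}\,\E\int_0^{\|G\|_N}(\|F\|_N/z)^{1/2}\dd z
  \le2N_k^{-1/2}(\|F\|_2\|G\|_2)^{1/2}=o(\varepsilon_n^2).
\]
Hence the sample mean of \(\xi g_v\) is
\(-\frac12v'\Gamma_0v+v'\psi_n+o_P(\varepsilon_n^2)\), uniformly in
\(\|v\|\le C\varepsilon_n\). Comparing its values at \(\hat v\) and at
\(\Gamma_0^{-1}\psi_n\) gives \(\hat v=\Gamma_0^{-1}\psi_n+o_P(\varepsilon_n)\).

The first limit now follows from (iii) and the Lindeberg--Feller theorem.
Subtracting the two expansions gives one for \(\hat\theta_n^*-\hat\theta_n\),
with \(\xi_{k,i}-1\) in place of \(\xi_{k,i}\). By (iii) and truncation,
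\((N_k\ell_n)^{-1}\sum_i(\Delta_{n,k}\Delta_{n,k}')(U_{i\e_k})\to\Sigma_k\) and
\(\max_i\|\Delta_{n,k}(U_{i\e_k})\|^2/(N_k\ell_n)\to0\) in probability. The
Lindeberg--Feller theorem thus gives the second limit conditionally on the
shocks, and hence conditionally on the data.
\end{proof}

\subsection{Auxiliary results on slabs and differentiability}
Since \(\|X\|=1\) and \(\Theta\) is bounded, there is \(c_0>0\) such that
\(|I_\theta|>1/2\) on all of \(\Theta\) whenever \(\max_l|T_l|<c_0\). For such
\(X\), the sign of \(I_\theta\) is constant on \(\Theta\). On
\(\{|T_l|\ge c_0\}\), write \(I_\theta=T_l(\theta_l-\zeta_l)\), where \(\zeta_l\)
depends only on \(X\) and the other coordinates \(\theta_{-l}\). For \(r\le1/2\),
\begin{equation}\label{eq:cover}
  \{|I_\theta|\le r\}\subseteq\bigcup_{l=1}^d
  \{|T_l|\ge c_0,\ |\theta_l-\zeta_l|\le r/c_0\}.
\end{equation}

\begin{lemma}\label{lem:slab}
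\hfill
\begin{enumerate}[(a)]
\item For every unit vector \(x\),
\(|\{\theta\in\Theta:|x'\beta(\theta)|\le r\}|\lesssim r\). Moreover,
\(\int_\Theta V_k(\theta,r)\dd\theta\lesssim r^2J_k(r)\).
\item For integrable \(w\ge0\), let
\(\bar p_w(\theta):=\limsup_{r\downarrow0}r^{-1}\E[w(X)\ind\{|I_\theta|\le r\}]\).
Then \(\int_\Theta\bar p_w\dd\theta\lesssim\E w(X)\). In particular, \(\bar p_w\)
is finite almost everywhere, and \(\bar p_{w_m}\downarrow0\) almost everywhere if
\(w_m\downarrow0\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For measurable \(E\subseteq\Theta\), the set
\(\{z\beta(\theta):z\in[1,2],\theta\in E\}\) has volume at least \(|E|\) and lies
in a fixed ball of \(\R^{d+1}\). If \(|x'\beta(\theta)|\le r\) on \(E\), it lies
in a slab of width \(4r\), so \(|E|\lesssim r\). Suppose the same inequality
holds for a second unit vector, whose angle with \(x\) has sine \(\rho>0\). The
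two slabs then intersect in a cylinder over a parallelogram of area
\(16r^2/\rho\). Thus \(|E|\lesssim r^2/(r\vee\rho)\), also when \(\rho=0\). Apply
this to \(X\) and \(X^{(k)}\) and take expectations.

(b) For fixed \(l\) and \(\theta_{-l}\), let
\(\nu(\cdot):=\E[w(X)\ind\{|T_l|\ge c_0,\zeta_l\in\cdot\}]\). By Lebesgue's
differentiation theorem, \(\nu[z-r,z+r]/(2r)\) converges for almost every \(z\),
to a function with integral at most \(\E w(X)\). Now use \eqref{eq:cover} and
integrate over \(\theta_{-l}\).
\end{proof}

We use Stepanov's theorem in the following form, and include the classical
argument \citep[cf.][3.1.9]{federer}.

\begin{lemma}\label{lem:stepanov}
A bounded map \(G\) from \(\R^d\) to a Hilbert space is Fr\'echet differentiable
at almost every \(\theta\) at which \(\|G(\theta+v)-G(\theta)\|=O(\|v\|)\).
\end{lemma}

\begin{proof}
These points are covered by the closed sets
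\(E_m:=\{\theta:\|G(\theta+v)-G(\theta)\|\le m\|v\|\text{ for all }v\}\). By
Kirszbraun's theorem, the restriction of \(G\) to \(E_m\) has an \(m\)-Lipschitz
extension \(G_m\) to \(\R^d\). A Lipschitz map from \(\R^d\) to a Hilbert space
is Fr\'echet differentiable almost everywhere \citep[Proposition~6.41]{bl}. If
\(\theta\in E_m\) is a density point of \(E_m\), then
\(\|G(\theta+v)-G_m(\theta+v)\|\le2m\operatorname{dist}(\theta+v,E_m)=o(\|v\|)\).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:curvature}}
As \(\E[Y\mid X]=2F(I_{\theta_0}\mid X)-1\) has the sign of \(I_{\theta_0}\),
\begin{equation}\label{eq:excess}
  M_0(\theta_0)-M_0(\theta_0+v)=\E\bigl[|2F(I_{\theta_0}\mid X)-1|\,
  \ind\{\sgn I_{\theta_0}\ne\sgn I_{\theta_0+v}\}\bigr].
\end{equation}
This quantity, like \(Q_w(\theta_0,v)\), is non-decreasing along rays from
\(v=0\). The second line of \eqref{eq:curvature} therefore follows from the
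first. On the event in \eqref{eq:excess} we have \(|I_{\theta_0}|\le\|v\|\), so
\begin{equation}\label{eq:Qbound}
  \limsup_{v\to0}Q_w(\theta_0,v)/\|v\|^2\le\bar p_w(\theta_0).
\end{equation}
Let \(w_m(x):=\sup_{0<|t|\le1/m}|\{2F(t\mid x)-1\}/t-2f(x)|\). These functions
are bounded by \(4\bar f\) and decrease to zero. For \(\|v\|\le1/m\),
\eqref{eq:excess} differs from \(Q_{2f}(\theta_0,v)\) by at most
\(Q_{w_m}(\theta_0,v)\). By \eqref{eq:Qbound} and Lemma~\ref{lem:slab}(b), the
difference is \(o(\|v\|^2)\) for almost every \(\theta_0\).

The map \(G(\theta):=\E[2f(X)T\ind\{I_\theta\ge0\}]\) satisfies the condition of
Lemma~\ref{lem:stepanov} wherever \(\bar p_f\) is finite, so it is
differentiable almost everywhere in \(\Theta\). Checking the possible signs
gives the identity
\[
  |I_\theta|\ind\{\sgn I_\theta\ne\sgn I_{\theta+v}\}
  =\int_0^1T'v\,\bigl(\ind\{I_{\theta+v}\ge0\}-\ind\{I_{\theta+zv}\ge0\}\bigr)\dd z .
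\]
Hence
\(Q_{2f}(\theta_0,v)=\int_0^1v'\{G(\theta_0+v)-G(\theta_0+zv)\}\dd z
=\frac12v'\Gamma_0v+o(\|v\|^2)\), where \(\Gamma_0\) is the symmetric part of the
derivative of \(G\) at \(\theta_0\). Finally,
\(Q_{2f}\ge(2/m)(Q_1-Q_{\ind\{f\le1/m\}})\), and
\(\ind\{f\le1/m\}\downarrow0\). Taking \(m\) large and using \eqref{eq:Qbound}
and Lemma~\ref{lem:slab}(b) shows that \(\Gamma_0\) is positive definite for
almost every \(\theta_0\in\Theta_+\). \qed

\subsection{Proof of Theorem~\ref{thm:criterion}(a)}
We discard the null set on which \eqref{eq:curvature} fails or
\(\bar p_1+\bar p_{\bar f}\) is infinite, and verify the conditions of
Lemma~\ref{lem:linear} with \(\ell_n=1\). Condition (i) is \eqref{eq:pair}. Fix
\(k\).

\emph{Step 1: differentiability in quadratic mean.}
Partition \(\{\max_l|T_l|\ge c_0\}\) into \(2d\) Borel sets \(\mathcal X_j\), each
with a vector \(w_j\in\{\pm\iota_l/c_0\}\) such that \(T'w_j\ge1\) on
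\(\mathcal X_j\). Put \(\sigma:=\sgn(-\epsilon)\) and, for \(y=\pm1\),
\[
  G_{j,y}(\theta):=P_k\ind\{X\in\mathcal X_j,\ \sigma=y,\ I_\theta\ge0\}.
\]
These are bounded maps into \(L_2\). They do not depend on the true parameter,
because they involve \(\sigma\) rather than \(Y\). They satisfy
\(\|G_{j,y}(\theta+v)-G_{j,y}(\theta)\|_2\le V_k(\theta,\|v\|)^{1/2}\). By
Lemma~\ref{lem:stepanov}, at almost every \(\theta_0\) satisfying
\eqref{eq:pair} there are square-integrable vectors \(D_{j,y}\) such that
\[
  R_{j,y}(v):=G_{j,y}(\theta_0+v)-G_{j,y}(\theta_0)-v'D_{j,y}
\]
satisfies \(\|R_{j,y}(v)\|_2=o(\|v\|)\).

\emph{Step 2: uniformity in \(v\).}
Let \(v_1,\dots,v_m\) be an \(\eta\)-net of the unit ball. If
\(\|v-rv_i\|\le\eta r\), then on \(\mathcal X_j\) the index \(I_{\theta_0+v}\)
lies between the two indices \(I_{\theta_0+r(v_i\pm\eta w_j)}\). The values of
\(G_{j,y}\) are ordered in the same way, so
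\[
  \sup_{\|v\|\le r}|R_{j,y}(v)|\le\max_{i,\pm}|R_{j,y}(rv_i\pm\eta rw_j)|
  +\eta r(1+\|w_j\|)\|D_{j,y}\| .
\]
The maximum has finitely many terms and \(\eta\) is arbitrary. The left-hand
side therefore has \(L_2\) norm \(o(r)\).

\emph{Step 3: replacing \(\sigma\) by \(Y\).}
If \(|I_{\theta_0}|\le r\) and \(Y\ne\sigma\), then \(|\epsilon|\le r\). So for
small \(r\) and \(\|v\|\le r\),
\begin{equation}\label{eq:replace}
  \Bigl|P_kg_v-\sum_{j,y}y\{G_{j,y}(\theta_0+v)-G_{j,y}(\theta_0)\}\Bigr|
  \le2Z_r,\qquad Z_r:=P_k[\Psi_r\ind\{|\epsilon|\le r\}].
\end{equation}
By Assumption~\ref{asm:error}, \(\E Z_r\le2r\E[\bar f(X)\Psi_r]=O(r^2)\), so
\(Z_r/r\to0\) in probability. Moreover,
\[
  Z_r/r\le P_k\Psi_r/r\le\sum_{j,y}
  \{G_{j,y}(\theta_0+2rw_j)-G_{j,y}(\theta_0-2rw_j)\}/r,
\]
and the right-hand side converges in \(L_2\) by Step~1. By Vitali's theorem,
\(\|Z_r\|_2=o(r)\).

Condition (ii) thus holds with \(\Delta_{n,k}=\Delta_k:=\sum_{j,y}yD_{j,y}\).
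Since \(\E g_v=O(\|v\|^2)\), we have \(\E\Delta_k=0\), and (iii) holds with
\(\Sigma_k=\E[\Delta_k\Delta_k']\). The formula for \(\Sigma_k\) follows from
\(\E[g_v(W)g_v(W^{(k)})]=\|P_kg_v\|_2^2\). \qed

\subsection{Proof of Theorem~\ref{thm:criterion}(b)}
Let \(V(r):=\sum_kV_k(\theta_0,r)\). Then \(V(r)\le K\E\Psi_r\lesssim r\), because
\(\bar p_1(\theta_0)<\infty\).

\emph{Step 1: choice of scale.}
Take \(\bar r_m\to0\) with \(V(\bar r_m)/\bar r_m^2\to\infty\). Choose
\(r_m\le\bar r_m\) at which \(V(r)/r\) is at least half its supremum over
\((0,\bar r_m]\). Then
\begin{equation}\label{eq:scale}
  V(r_m)/r_m^2\to\infty,\qquad V(\eta r_m)\le2\eta V(r_m)\quad(0<\eta\le1).
\end{equation}
We work along the sample sizes \(n=\lceil V(r_m)^{1/2}/r_m^3\rceil\), and put
\(\omega_m:=\{V(r_m)/n\}^{1/2}\). By \eqref{eq:scale}, \(nr_m^2\to\infty\) and
\(r_m^2=o(\omega_m)\), whence also \(1/n=o(\omega_m)\).

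\emph{Step 2: a point at which the criterion is large.}
For \(v=\pm(2r_m/c)\iota_1\) we have \(g_v=\pm Y\ind\{X\in E_\pm\}\) for some sets
\(E_\pm\). As \(c\le T_1\le1\), these two sets cover
\(\{|I_{\theta_0}|\le r_m\}\), and for large \(m\) they lie in
\(\{|I_{\theta_0}|\le c\}\). Hence, for some \(k\) and one of the two choices
\(v_m\) of \(v\), \eqref{eq:positive} gives
\[
  \|P_kg_{v_m}\|_2^2=\E\bigl[YY^{(k)}\ind\{X,X^{(k)}\in E_\pm\}\bigr]
  \ge c\,\|P_k\ind\{X\in E_\pm\}\|_2^2\ge cV(r_m)/(4K).
\]
Since \(\E g_{v_m}=O(r_m^2)\) and \(\lambda_k>0\), the sum
\(\sum_kH_{n,\e_k}[g_{v_m}]\) has standard deviation at least \(2c_2\omega_m\) for
large \(m\), with some \(c_2>0\). Its summands are independent, centred and
bounded by \(2/n=o(\omega_m)\). By the central limit theorem, it exceeds
\(c_2\omega_m\) with probability at least \(0.3\) for large \(m\). The mean
\(\E g_{v_m}\) and the terms with \(|\e|\ge2\) are \(o_P(\omega_m)\). So the sample
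mean of \(g_{v_m}\) exceeds \(c_2\omega_m/2\) with probability at least \(1/4\)
for large \(m\).

\emph{Step 3: conclusion.}
By \(\E g_v\le0\), Lemma~\ref{lem:maximal} and \eqref{eq:scale}, the supremum of
the sample mean of \(g_v\) over \(\|v\|\le\eta r_m\) has expectation
\(\lesssim\eta^{1/2}\omega_m+1/n\). For a small fixed \(\eta\) and large \(m\),
this supremum is below \(c_2\omega_m/2\) with probability at least \(7/8\). Thus
\(\Pr(\|\hat\theta_n-\theta_0\|>\eta r_m)\ge1/8\), while
\(n^{1/2}r_m\to\infty\). \qed

\subsection{Proof of Theorem~\ref{thm:energy}}
Fix \(k\) and \(l\). For given \(\theta_{-l}\), define the random measure
\(\nu(\cdot):=P_k\ind\{|T_l|\ge c_0,\zeta_l\in\cdot\}\) on \(\R\), and put
\(\nu_r(z):=\nu[z-r,z+r]/(2r)\). As \(|I_\theta|\le|\theta_l-\zeta_l|\), we have
\(2r\nu_r(\theta_l)\le P_k\ind\{|I_\theta|\le r\}\). By Lemma~\ref{lem:slab}(a),
\[
  \E\int_\Theta\nu_r(\theta_l)^2\dd\theta\lesssim J_k(r)\le\E[1/\rho_k]
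  \qquad\text{for all }r>0 .
\]
By Fatou's lemma, \(\omega:=\liminf_m\int_{-R}^R\nu_{1/m}(z)^2\dd z\) is
integrable in \((U_{\e_k},\theta_{-l})\). For continuous \(\varphi\) with compact
support in \((-R,R)\),
\[
  \int\varphi\dd\nu=\lim_m\int\varphi\,\nu_{1/m}\dd z
  \le\omega^{1/2}\Bigl(\int\varphi^2\dd z\Bigr)^{1/2}.
\]
So, where \(\omega\) is finite, the restriction of \(\nu\) to \((-R,R)\) has a
density whose square has integral at most \(\omega\). Let
\(\nu_l^*(z):=\sup_{0<r<R-|z|}\nu_r(z)\). The Hardy--Littlewood maximal operator
is bounded on \(L_2(\R)\), so \(\int_{-R}^R\nu_l^*(z)^2\dd z\lesssim\omega\). By
Tonelli's theorem, \(\|\nu_l^*(\theta_l)\|_2<\infty\) for every \(l\), at almost
every \(\theta\in\operatorname{int}\Theta\). At such \(\theta\) and for small
\(r\), \eqref{eq:cover} gives
\(P_k\ind\{|I_\theta|\le r\}\le(2r/c_0)\sum_l\nu_l^*(\theta_l)\), which implies
\eqref{eq:pair}. \qed

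\subsection{Proofs of Theorem~\ref{thm:rates} and Corollary~\ref{cor:minimax}}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(a)]
Under any law in \(\mathcal P\), \eqref{eq:excess} is at least
\(c_1Q_1(\theta_0,v)\) for \(\|v\|\le c_1\). By monotonicity along rays, the
second line of \eqref{eq:curvature} holds at every \(\theta\in\Theta_+\), with a
measurable \(\kappa(\theta)>0\) common to all of \(\mathcal P\). The function
\(\phi_n\) is also common to all of \(\mathcal P\). For \(r\ge\delta_n\),
Lemma~\ref{lem:slab}(a), the Cauchy--Schwarz inequality, the monotonicity of
\(J_k\) and \eqref{eq:delta} give
\[
  \int_\Theta\sum_k\{V_k(\theta,r)/N_k\}^{1/2}\dd\theta
  \lesssim r\sum_k\{J_k(\delta_n)/N_k\}^{1/2}\lesssim r\delta_n .
\]
As \(1/n\le\delta_n^2\), it follows that
\(\int_\Theta\phi_n(\theta,t\delta_n)\dd\theta\lesssim1/t\) for \(t\ge1\). By
\eqref{eq:peeling}, the integral in the theorem is at most
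\(|\{\theta\in\Theta_+:\kappa(\theta)\le\eta\}|+C/(\eta t)\) for every
\(\eta>0\). Let \(t\to\infty\) and then \(\eta\downarrow0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(b)]
We construct two laws that differ only by a shift of the cluster shock of the
error near the boundary. Let \(\{Z_i\}\) and \(\{\nu_{\bi}\}\) be independent
standard normal variables, independent of the covariate array. Write
\(I=I_\theta\) and \(\tilde I=I_{\theta+2r\iota_1}=I+2rT_1\). For each cell, set
\[
  (\epsilon,\tilde\epsilon):=
  \begin{cases}
    (T_1Z_{i_k}+\nu_{\bi},\ T_1Z_{i_k}+\nu_{\bi})&\text{if }|I|\le4r,\\
    (\nu_{\bi},\ \nu_{\bi}\tilde I/I)&\text{if }|I|>4r.
  \end{cases}
\]
In the second case \(\tilde I/I\in[1/2,3/2]\). Given \(X\), both errors are thus
centred normal with a standard deviation in \([1/2,3/2]\). Both arrays belong to
\(\mathcal P\), because \(2\Phi(2t/3)-1\ge t/3\) on \([0,1]\) for the standard
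normal distribution function \(\Phi\).

Compare the data under \((\theta,\epsilon)\) with the data under
\((\theta+2r\iota_1,\tilde\epsilon)\). If \(|I|>4r\), the outcome is
\(\sgn(I-\nu_{\bi})\) in both models. If \(|I|\le4r\), it is
\(\sgn(I-T_1Z_{i_k}-\nu_{\bi})\) in the first, and the same with \(Z_{i_k}-2r\)
in place of \(Z_{i_k}\) in the second. Let \(\mathcal H\) be the set of clusters
\(i\le N_k\) that contain a cell with \(|I|\le4r\). It is a function of the
covariates, and its expected cardinality is at most \(N_kh_k(\theta,4r)\).

In both models the data are the same function of the covariates, of
\(\{\nu_{\bi}\}\), and of independent unit-variance normal variables indexed by
\(\mathcal H\), whose means are \(0\) in the first model and \(-2r\) in the
second. The Kullback--Leibler divergence between the laws of the data is
therefore at most \(2r^2N_kh_k(\theta,4r)\). By Pinsker's inequality, their total
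variation distance is at most \(r\{N_kh_k(\theta,4r)\}^{1/2}\). The claim
follows, since the open balls of radius \(r\) about the two parameter values are
disjoint.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Put \(\bar s_k:=s_k\wedge1\). Summing over dyadic ranges of \(\rho_k\) gives
\(J_k(r)\lesssim r^{\bar s_k-1}\) for \(r\le1\), as \(s_k\ne1\). Hence
\(\sum_kJ_k(r_n)/N_k\lesssim r_n^2\), and so \(\delta_n\lesssim r_n\).

For the converse, a ball of radius \(r\) that meets the unit sphere can meet
\(\{|I_\theta|\le r\}\) only for a set of \(\theta\) of measure \(\lesssim r\), by
Lemma~\ref{lem:slab}(a). Together with \(h_k\le1\), this gives
\(\int_\Theta h_k(\theta,r)\dd\theta\lesssim r^{1-\bar s_k}\). Take \(r=tr_n\) and
the \(k\) that attains the maximum in \(r_n\). Integrate
Theorem~\ref{thm:rates}(b) over \(E\cap(E-2r\iota_1)\), whose measure tends to
\(|E|\). By the Cauchy--Schwarz inequality,
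\[
  2\int_E\mathcal R(\check\theta_n,\theta,tr_n)\dd\theta
  \ge|E|-o(1)-Ct^{(3-\bar s_k)/2}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:network}}\label{app:network}

We treat rows; columns are symmetric. The row shock consists of \(A\) and the
row shock of the error array. With \(\sigma:=\sgn(-\tilde\epsilon)\), the variable
\(\chi:=P_1\sigma\) is bounded, centred and independent of \(A\), and
\(\E\chi^2=\gamma_1\). Let \(G(\theta,a):=\Pr\{L_\theta(a,B)\ge0\}\). As \(\|x\|\)
is bounded above and away from zero on the support, \(|L_\theta|\) and
\(|I_\theta|\) are comparable there.

As in \eqref{eq:replace}, replacing \(Y\) by \(\sigma\) in \(P_1g_v\) costs at
most \(2P_1\ind\{|L|\le Cr\}\,P_1\ind\{|\tilde\epsilon|\le Cr\}\) for
\(\|v\|\le r\). The two factors are independent, and the second tends to zero in
\(L_2\). Hence, for some constant \(C\) and as \(r\downarrow0\),
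\begin{equation}\label{eq:factor}
  \Bigl\|\sup_{\|v\|\le r}\bigl|P_1g_v-\chi\{G(\theta_0+v,A)-G(\theta_0,A)\}\bigr|\Bigr\|_2
  =o\bigl(V_1(\theta_0,Cr)^{1/2}\bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:log}}
By Lemma~\ref{lem:curvature}, it suffices to verify conditions (i)--(iii) of
Lemma~\ref{lem:linear} with \(\ell_n=\log n\). Throughout, \(a\) ranges over the
support of \(A\).

\emph{Step 1: tangencies are non-degenerate.}
Consider the continuously differentiable map
\((a,b,\theta)\mapsto(L_\theta,\partial_bL_\theta)\). Its derivative in \(\theta\)
has rows \(t'\) and \(\partial_bt'\), and these are linearly independent at every
zero of the map. Otherwise a non-trivial combination of \(x\) and
\(\partial_bx\) would have its last \(d\) coordinates zero and be orthogonal to
\((1,\theta')'\). It would then vanish, contrary to assumption. The zero set is
thus empty or a \(C^1\) manifold of dimension \(d\). By Sard's theorem, almost
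every \(\theta_0\) is a regular value of its projection onto \(\R^d\). For such
\(\theta_0\), the Jacobian of \((L,\partial_bL)\) in \((a,b)\) is non-zero at every
row tangency, where it equals \(\partial_aL\,\partial_b^2L\). The tangencies are
therefore isolated, and finitely many in \(\mathcal D\). Let \(\varpi(a)\) be the
smaller of one and the distance from \(a\) to the set of their abscissae.

\emph{Step 2: local form and condition (i).}
Let \(p\) be a row tangency. By the implicit function theorem, there is an
interval \(\mathcal B_p\) around \(b_p\) with the following property. For
\((a,\theta)\) near \((a_p,\theta_0)\), \(\partial_b^2L_\theta(a,\cdot)\) is
bounded away from zero on \(\mathcal B_p\), and \(L_\theta(a,\cdot)\) has exactly
one critical point there. The critical value \(z_p(a,\theta)\) is continuously
differentiable, and
\begin{equation}\label{eq:critical}
  z_p(a,\theta)=\partial_aL(p)(a-a_p)\{1+o(1)\}+O(\|\theta-\theta_0\|).
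\end{equation}
By Cauchy's mean value theorem, for \(b\in\mathcal B_p\),
\begin{equation}\label{eq:fold}
  \{\partial_bL_\theta(a,b)\}^2
  =2\,\partial_b^2L_\theta(a,\bar b)\,\{L_\theta(a,b)-z_p(a,\theta)\}
\end{equation}
for some \(\bar b\) between \(b\) and the critical point. The part of the law of
\(L(a,B)\) that comes from \(\mathcal B_p\) therefore has a density
\(\lesssim|z-z_p(a,\theta_0)|^{-1/2}\) at \(z\). By \eqref{eq:critical}, it gives
\([-r,r]\) a mass \(\lesssim r(r+|a-a_p|)^{-1/2}\). The rest of
\(\{L=0\}\cap\mathcal D\) is covered by finitely many open rectangles on which
\(|\partial_bL|\) is bounded away from zero, and these contribute \(O(r)\). Hence,
for \(r\le1\),
\begin{equation}\label{eq:envelope}
  \Pr\{|L(a,B)|\le r\}\lesssim r\{r+\varpi(a)\}^{-1/2}.
\end{equation}
As \(f_A\) is bounded, \(V_1(\theta_0,r)\lesssim r^2\log(2+1/r)\), which gives (i).

\emph{Step 3: the score.}
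Consider the open set of \((\theta,a)\) at which all zeros of
\(L_\theta(a,\cdot)\) in \(\mathcal D\) are simple. On this set, by the implicit
function theorem, \(G\) is differentiable in \(\theta\) with the jointly
continuous gradient
\[
  D(\theta,a)=\sum_{b:L_\theta(a,b)=0}\frac{f_B(b)\,t(a,b)}{|\partial_bL_\theta(a,b)|}.
\]
Let \(a_m\) tend to a tangency abscissa \(\bar a\) from one side, and let
\(\|\theta_m-\theta_0\|=o(|a_m-\bar a|)\). Take a tangency \(p\) with
\(a_p=\bar a\), and call it active if
\((a_m-\bar a)\,\partial_aL(p)\,\partial_b^2L(p)<0\). By \eqref{eq:critical} and
\eqref{eq:fold}, for large \(m\) the function \(L_{\theta_m}(a_m,\cdot)\) has no
zero in \(\mathcal B_p\) if \(p\) is not active. If \(p\) is active, it has exactly
two. They tend to \(b_p\), and at both
\((\partial_bL_{\theta_m})^2\sim2|\partial_aL(p)\,\partial_b^2L(p)|\,|a_m-\bar a|\).
All other zeros approach simple zeros of \(L(\bar a,\cdot)\) and contribute
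\(O(1)\) to \(D\). So all zeros are eventually simple, and
\begin{equation}\label{eq:singular}
  |a_m-\bar a|^{1/2}D(\theta_m,a_m)\to\sqrt2\sum_{p\text{ active}}
  \frac{f_B(b_p)\,t(p)}{|\partial_aL(p)\,\partial_b^2L(p)|^{1/2}}.
\end{equation}
The limit is the same as for \(\theta_m\equiv\theta_0\). The active tangencies,
if any, form one equivalence class of \(\simeq\).

\emph{Step 4: condition (ii).}
Put \(\tau_n:=\varepsilon_n\log n\) and
\(\Delta_{n,1}:=\chi D(\theta_0,A)\ind\{\varpi(A)\ge\tau_n\}\), which is centred.
For every \(C\),
\[
  \sup\bigl\{\varpi(a)^{1/2}\|D(\theta,a)-D(\theta_0,a)\|:
  \varpi(a)\ge\tau_n,\ \|\theta-\theta_0\|\le C\varepsilon_n\bigr\}\to0,
\]
and \(D\) is defined on this set for large \(n\). To see this, pass to a
subsequence along which \(a\) converges. Then use \eqref{eq:singular} if the limit
is a tangency abscissa, and the continuity of \(D\) if it is not.

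We apply the mean value theorem on \(\{\varpi(A)\ge\tau_n\}\), and
\eqref{eq:envelope} on its complement. This gives
\begin{multline*}
  \E\sup_{\|v\|\le C\varepsilon_n}
  \bigl|\chi\{G(\theta_0+v,A)-G(\theta_0,A)\}-v'\Delta_{n,1}\bigr|^2\\
  \lesssim o(\varepsilon_n^2)\log(1/\tau_n)
  +\varepsilon_n^2\int_0^{\tau_n}\frac{\mathrm dz}{\varepsilon_n+z}
  =o(\varepsilon_n^2\log n),
\end{multline*}
since the last integral is \(\log(1+\log n)\). Together with \eqref{eq:factor},
this is (ii).

\emph{Step 5: condition (iii).}
By \eqref{eq:singular}, as \(a\) tends to \(\bar a\) from one side,
\(|a-\bar a|f_A(a)D(\theta_0,a)D(\theta_0,a)'\to2\sum u_pu_q'\), where the sum is
over active \(p\) and \(q\). Integrating over \(\{\varpi(a)\ge\tau_n\}\) and using
\(\log(1/\tau_n)\sim\frac12\log n\), we obtain
\[
  \E[\Delta_{n,1}\Delta_{n,1}']=\{2\Sigma_1^\circ+o(1)\}\log(1/\tau_n)
  =\{\Sigma_1^\circ+o(1)\}\log n .
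\]
Finally, \(\|\Delta_{n,1}\|^2\lesssim1/\tau_n=o(n)\), so the Lindeberg condition
holds. \qed

\subsection{Proof of Proposition~\ref{prp:fbm}}
For \(\theta,\theta+r\in\Theta\) and \(r\downarrow0\), integrating over \(A\) first
gives
\begin{equation}\label{eq:variogram}
  \E\{G(\theta+r,A)-G(\theta,A)\}^2=a_0\,\E(r-|B_1-B_2|)_+
  \sim\frac{a_0b_0}{1+s}\,r^{1+s}.
\end{equation}
The same computation gives \(V_1(\theta_0,r)\lesssim r^{1+s}\). As \(A\) has a
bounded density, \(V_2(\theta_0,r)\lesssim r^2\). Near zero, \(L(A,B)\) has density
\(a_0\), so \eqref{eq:excess} yields \eqref{eq:curvature} with
\(\Gamma_0=2a_0\tilde f(0)\).

Put \(r_n:=n^{-1/(3-s)}\), so that \(r_n^{1+s}/n=r_n^4\) and \(nr_n^2\to\infty\).
By \eqref{eq:peeling}, \(\hat\theta_n-\theta_0=O_P(r_n)\). Let \(v\) range over a
compact interval. By Lemma~\ref{lem:maximal}, \(H_{n,\e_2}[g_{r_nv}]\) and
\(H_{n,(1,1)}[g_{r_nv}]\) are uniformly \(O_P(r_nn^{-1/2})=o_P(r_n^2)\).

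The remaining process \(v\mapsto r_n^{-2}H_{n,\e_1}[g_{r_nv}]\) is the empirical
process of the i.i.d.\ row shocks, indexed by the functions
\(N_1^{-1/2}r_n^{-2}P_1g_{r_nv}\). By Lemma~\ref{lem:maximal}, these classes are
VC-type uniformly in \(n\). Their envelopes have bounded second moments, and
they are at most \(N_1^{-1/2}r_n^{-2}=o(N_1^{1/2})\), so the Lindeberg condition
holds. By \eqref{eq:factor} and \eqref{eq:variogram}, the second moment of the
increment between \(v\) and \(w\) tends to \(\gamma_1a_0b_0|v-w|^{1+s}/(1+s)\),
uniformly in \(v\) and \(w\). The means tend to zero. These are the hypotheses of
the central limit theorem for changing classes \citep[Theorem~2.11.22]{vw}.
Hence \(r_n^{-2}\) times the sample mean of \(g_{r_nv}\) converges weakly,
uniformly on compact intervals, to the process in the proposition.

That process is continuous and Gaussian, and it tends to \(-\infty\) because
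\(\mathbb B_H(v)=o(v^2)\) almost surely. Its increments have positive variance,
so its maximiser is almost surely unique \citep[Lemma~2.6]{kp}. Since
\(r_n^{-1}(\hat\theta_n-\theta_0)=O_P(1)\), the argmax theorem
\citep[Theorem~2.7]{kp} completes the proof. \qed

\end{document}
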